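# THE CRITICAL DEGREES $d^{1/2}$ AND $d^{3/4}$ IN $\ell_1$ RECOVERY OF RANDOM LEGENDRE EXPANSIONS WITH PROPORTIONAL SPARSITY

Claude

*Autonomous unpublished manuscript*

*Sampling measures for stochastic collocation by $\ell_1$-minimization are usually compared through sufficient conditions on the number of nodes. In this paper we compare them through their sharp recovery thresholds. We consider Legendre expansions in $d\to\infty$ variables with total degree $P=o(d)$. The target has Gaussian coefficients on a random fraction $\rho$ of the $M$ basis functions, there are $N\sim\delta M$ independent nodes, and recovery means that the relative $\ell_1$-error tends to zero. Chebyshev sampling attains the threshold of a Gaussian matrix for $P\ll d^{1/2}$, and uniform sampling attains it for $P\ll d^{3/4}$. At these critical degrees the thresholds are strictly larger, and we compute them. Beyond them the relative error is asymptotically at least $1-\delta$, however small the fixed fraction $\rho$ is. An explicit product measure between the two keeps the Gaussian threshold for every $P=o(d)$. No measure with independent, identically distributed coordinates whose density is bounded below does better.*

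**KEY WORDS:** *stochastic collocation, Legendre polynomials, $\ell_1$-minimization, phase transition, sampling measure*

## 1. INTRODUCTION

Polynomial chaos expansions [1] are a standard tool of uncertainty quantification. In stochastic collocation their coefficients are computed from simulations at selected nodes. When there are many random parameters, the affordable simulations are fewer than the coefficients, and $\ell_1$-minimization is used to exploit sparsity [2]. The main decision left to the user is where to sample.

For Legendre expansions in one variable, Rauhut and Ward [3] showed that the Chebyshev measure is a good choice. Yan, Guo, and Xiu [4] considered total degree $P$ in $d\ge P$ variables. They proved that, up to logarithms, $3^Ps$ uniform nodes or $2^ds$ Chebyshev nodes recover an $s$-sparse expansion, and they recommended uniform sampling in high dimensions. Later work designed measures with smaller coherence [5–7] and refined the bounds [8]. These results are sufficient conditions, and comparing two of them does not decide which measure needs fewer nodes. Moreover, the experiments in [4] show sharp transitions from failure to success, which such bounds do not locate.

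This paper locates the transitions for $P=o(d)$. The targets have random support and Gaussian coefficients, as in those experiments. The sparsity and the number of nodes are fixed fractions $\rho$ and $\delta$ of the number of basis functions, and success means vanishing relative $\ell_1$-error. With $\psi(\rho)$ denoting the Donoho–Tanner threshold of a Gaussian matrix [9, 10], the critical value of $\delta$ is as follows.

| Sampling | $P\ll d^{1/2}$ | $d^{1/2}\ll P\ll d^{3/4}$ | $d^{3/4}\ll P\ll d$ |
|---|---|---|---|
| Chebyshev | $\psi(\rho)$ | $1$ | $1$ |
| Uniform | $\psi(\rho)$ | $\psi(\rho)$ | $1$ |
| Tempered, see (3) | $\psi(\rho)$ | $\psi(\rho)$ | $\psi(\rho)$ |

We also find the thresholds at the two critical degrees. They are governed by a Poisson law and by a lognormal law.

The mechanism is the following. After a scaling of the rows and a perturbation of negligible rank, the interpolation matrix becomes an isotropic matrix with unequal column weights. The weights are ratios of leading coefficients of orthogonal polynomials. Once they spread over many scales, $\ell_1$-minimization discards the expensive basis functions whether or not they occur in the target.

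The Gaussian threshold is known to persist for independent entries [11]. Universality results for dependent or structured matrices include [12–14]. We need a weighted statement of this kind and prove it by the row-replacement method, cf. [15]. Our contribution is to determine when polynomial matrices of growing degree leave the Gaussian class and what replaces it. The scale $P\asymp d^{1/2}$ also occurs in the spectra of square-free random tensors [16, 17]. There it comes from the lengths of the rows, which do not affect $\ell_1$-minimization.

Section 2 fixes the setting. Section 3 treats general matrices with weighted columns. Section 4 contains the main results, Theorems 12–14, and Section 5 summarizes them.

## 2. THE SETUP

### 2.1 Polynomial Space and Targets

Let $l_m$ be the Legendre polynomials, orthonormal for $dz/2$ on $[-1,1]$, and let $L_k(z)=\prod_{i=1}^d l_{k_i}(z_i)$. Put

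$$\Lambda=\{k\in\mathbb N_0^d:|k|\le P\},\qquad M=|\Lambda|=\binom{d+P}{d},\qquad q=\frac{P}{d+P},$$

where $|k|=k_1+\dots+k_d$. The top layer $\Lambda_P=\{k:|k|=P\}$ has $(1-q)M$ elements.

The target is $\sum_{k\in\Lambda}c_kL_k$. Its coefficients are independent, standard normal with probability $\rho$, and zero otherwise. We write $S$ for the support of $c$. Given nodes $z^{(1)},\dots,z^{(N)}$ independent of $c$, let $A=(L_k(z^{(j)}))_{j,k}$, and let $\hat c$ solve

$$\min\|y\|_1\quad\text{subject to}\quad Ay=Ac.\tag{1}$$

An invertible preconditioner does not change the feasible set. Our results therefore cover both the direct and the preconditioned problems of [4]. Throughout,

$$d\to\infty,\qquad 1\le P=o(d),\qquad N/M\to\delta\in(0,1),\qquad \rho\in(0,1)\text{ fixed}.\tag{2}$$

### 2.2 Sampling Measures

The nodes are drawn independently from $\mu^{\otimes d}$, where the probability measure $\mu$ on $[-1,1]$ may depend on $d$. We call $\mu$ *admissible* if it has a density bounded below by a positive constant independent of $d$. The uniform measure $dz/2$ and the Chebyshev measure $\pi^{-1}(1-z^2)^{-1/2}dz$ are admissible. So is the *tempered measure*

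$$d\mu_q(z)=\sum_{m\ge0}\lambda_m\,l_m(z)^2\,\frac{dz}{2},\qquad \lambda_m=(1-q)q^m.\tag{3}$$

To sample it, draw $m$ with probability $\lambda_m$ and then $z$ from $l_m^2\,dz/2$. It is uniform at $q=0$ and tends weakly to the Chebyshev measure as $q\to1$. It is a product analogue of the mixtures used for weighted least squares [18].

### 2.3 Thresholds

**Definition 2.1.** Let $\mathrm{err}=\|\hat c-c\|_1/\|c\|_1$.

- The method *succeeds* if $\mathrm{err}\to0$ in probability.
- It *fails* if $\mathrm{Prob}(\mathrm{err}>\epsilon)\to1$ for some $\epsilon>0$.
- It has *threshold* $\delta_*$ if it succeeds for $\delta>\delta_*$ and fails for $\delta<\delta_*$.
- It *collapses* if $\mathrm{Prob}(\mathrm{err}>1-\delta-\epsilon)\to1$ for all $\delta,\rho\in(0,1)$ and $\epsilon>0$.

For a standard normal $G$ and a random variable $W\in(0,\infty)$, define

$$\chi_a(t)=\rho(1+t^2)+(1-\rho)\,\mathbb E\big(|G|-(1-a)t\big)_+^2,\qquad \psi_W(\rho)=\inf_{t\ge0}\mathbb E\chi_0(tW).\tag{4}$$

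For constant $W$ this is the Donoho–Tanner threshold $\psi(\rho)$. The function $\chi_0$ is strictly convex and coercive, with $\chi_0(0)=1$ and $\chi_0'(0)<0$. Hence

$$\psi(\rho)<\psi_W(\rho)<1\quad\text{if $W$ is not constant and }\mathbb EW^2<\infty.\tag{5}$$

## 3. $\ell_1$-MINIMIZATION WITH WEIGHTED COLUMNS

In this section $c\in\mathbb R^n$ has the distribution described above and $n\to\infty$. We write $o_{\mathbb P}(n)$ for a quantity whose ratio to $n$ tends to zero in probability. "With high probability" means with probability tending to one.

### 3.1 Auxiliary Results

**Definition 3.1.** For a random vector $u\in\mathbb R^n$, let

$$\kappa(u)=\sup_{\|B\|\le1}\mathbb E\,\big|u^TBu-\operatorname{tr}B/n\big|,$$

where $\|B\|$ is the operator norm.

Taking $B$ to be the identity gives $\mathbb E|\|u\|_2^2-1|\le\kappa(u)$, so $\kappa(u/\|u\|_2)\le2\kappa(u)$. For a set $I$ of coordinates, $\kappa(\sqrt{n/|I|}\,u_I)\le(n/|I|)\kappa(u)$.

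We use three published results, together with Gaussian concentration, the bounded differences inequality, and the Efron–Stein inequality [19].

**Theorem 1** (Kashin [20]). *For every $\theta\in(0,1)$ there is a subspace of $\mathbb R^n$ of codimension at most $\theta n$ on which $\|h\|_2\le C_\theta\|h\|_1/\sqrt n$.*

**Theorem 2** (from the Marchenko–Pastur law [21, Theorem 2.1]). *Let the $N$ rows of $U$ be independent copies of $u$, with $\kappa(u)\to0$ and $N/n\to\delta\in(0,1)$. Then only $o_{\mathbb P}(n)$ of the $N$ singular values of $U$ lie below $(1-\sqrt\delta)/2$.*

**Theorem 3** (Kinematic formula [10, Theorem I]). *Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone and $g$ a standard Gaussian vector. The probability that a uniformly random $N$-dimensional subspace meets $\mathcal C\setminus\{0\}$ tends to $1$ if $(N-\mathbb E\operatorname{dist}^2(g,\mathcal C))/\sqrt n\to+\infty$, and to $0$ if this ratio tends to $-\infty$.*

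### 3.2 The Deficit of a Subspace

**Definition 3.2.** For $0\le a\le1/2$, let $\|y\|_{S,a}=\|y_S\|_1+(1-a)\|y_{S^c}\|_1$. The *deficit* of a subspace $V\subset\mathbb R^n$ is

$$D_a(V)=\mathbb E_c\Big[\|c\|_1-\min_{h\in V}\|c+h\|_{S,a}\Big].$$

The deficit is insensitive to perturbations of small rank, whatever their size.

**Lemma 4.** *If $V\subset V'$ and $\dim V'-\dim V\le\epsilon n$ with $0<\epsilon\le1$, then*

$$0\le D_a(V')-D_a(V)\le\omega(\epsilon)n,\qquad \omega(\epsilon)=2\epsilon+\sqrt{2\epsilon\log(3/\epsilon)}.$$

*Proof.* Condition on the moduli $|c_k|$, so that only the signs are random. Let $\|y\|_*=\min_{h\in V}\|y+h\|_{S,a}$. The minimum of $\|c+y\|_*$ over $y\in V'$ is attained in the ball $\|y\|_*\le2\|c\|_1$ of $V'/V$. This ball has a $2\epsilon\|c\|_1$-net $\mathcal N$ with at most $(3/\epsilon)^{\epsilon n}$ points, chosen independently of the signs.

For fixed $y$, symmetry and convexity give $\mathbb E\|c+y\|_*\ge\mathbb E\|c\|_*$. Changing the $k$th sign changes $\|c+y\|_*$ by at most $2|c_k|$, so this variable is sub-Gaussian with variance factor $\|c\|_2^2$. Therefore

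$$\mathbb E\min_{y\in\mathcal N}\|c+y\|_*\ge\mathbb E\|c\|_*-\|c\|_2\sqrt{2\epsilon n\log(3/\epsilon)}.$$

Now average over the moduli, using $\mathbb E\|c\|_1\le n$ and $\mathbb E\|c\|_2\le\sqrt n$. □

The deficit also controls the error of (1) from both sides.

**Lemma 5.** *Let $N<M$. For almost every choice of nodes, (1) has a unique solution for every $c$, and*

$$\mathbb E_c\|\hat c-c\|_1\le\frac{2D_a(\ker A)}{a(1-\rho)}\qquad(0<a\le1/2).$$

*Moreover, $\|\hat c-c\|_1$ is at least $\|c\|_1-\|\hat c\|_1$, which has mean $D_0(\ker A)$ and variance at most $4M$ with respect to $c$.*

*Proof.* For each $T\subset\Lambda$, the vectors $(L_k(z))_{k\in T}$ span $\mathbb R^T$ as $z$ varies. Hence every $N\times N$ minor of $A$ is a nonzero polynomial in the nodes. The same holds for the determinant of any $N+1$ columns bordered by a row of signs. Almost surely none of these polynomials vanishes. By duality, all minimizers are supported on $\{k:|v_k|=1\}$ for one vector $v$ in the row space. This set has at most $N$ elements, so the minimizer is unique.

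Put $h=\hat c-c$, and vary $t=c_k$ with the other coefficients fixed. Then $h_k(t)$ is the unique minimizer of $|t+y|+f(y)$, where

$$f(y)=\min\Big\{\sum_{j\ne k}|c_j+h'_j|:\ h'\in\ker A,\ h'_k=y\Big\}$$

is convex. Likewise, $\hat c_k(t)$ minimizes $|x|+f(x-t)$. The first function has increasing differences in $(t,y)$, and the second has decreasing differences in $(t,x)$. Thus $h_k(t)$ is nonincreasing and $\hat c_k(t)=t+h_k(t)$ is nondecreasing. Consequently $\hat c_k=\hat c_k(0)+\theta c_k$ for some $\theta\in[0,1]$, which implies

$$|h_k|\le|c_k|-|\hat c_k|+2|\hat c_k(0)|.$$

By independence, $(1-\rho)\sum_k\mathbb E|\hat c_k(0)|=\mathbb E\|h_{S^c}\|_1$. Using $h$ as a competitor in Definition 3.2 gives

$$\mathbb E(\|c\|_1-\|\hat c\|_1)+a\,\mathbb E\|h_{S^c}\|_1\le D_a(\ker A).$$

The error bound follows. Finally, $\|c\|_1-\|\hat c\|_1$ is 2-Lipschitz in each $c_k$, so the Efron–Stein inequality bounds its variance. □

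### 3.3 Rows with Concentrated Quadratic Forms

Let $u\in\mathbb R^n$ have almost surely nonzero coordinates and satisfy $\kappa(u)\to0$. Let the $N$ rows of $U$ be independent copies of $u$, with $N/n\to\delta\in(0,1)$. For deterministic positive weights $w_k$, put

$$V(U)=\{(w_kx_k)_k:\ Ux=0\}.$$

**Lemma 6.** *Suppose that all weights lie in $[1/R,R]$, with $R$ fixed. Let $U'$ have $N$ independent rows uniform on the unit sphere. Then $D_a(V(U))-D_a(V(U'))=o_{\mathbb P}(n)$.*

*Proof.* Normalize the rows of $U$ to unit length. Let $\kappa\to0$ bound $1/n$ and the values of Definition 3.1 for both row distributions. Fix $\epsilon\in(0,1)$. Put $\alpha_k=1$ on $S$ and $\alpha_k=1-a$ off $S$, and define

$$H(x)=\sum_k\alpha_k\sqrt{(c_k+w_kx_k)^2+\epsilon^2}+\frac\epsilon2\|x\|_2^2+\frac1{2\epsilon}\|Ux\|_2^2,\qquad \Phi(U)=\mathbb E_c\min_xH(x).$$

*Step 1: comparison of $\Phi(U)$ and $\Phi(U')$.* In this step constants may depend on $\epsilon$ and $R$. Fix any matrix $U$ and append an independent unit row $u$ with $\kappa(u)\le\kappa$. Let $x^*$ minimize $H$ before the row is added, and put $J=\nabla^2H(x^*)^{-1}$ and $\zeta=u^Tx^*$. Then $\|J\|\le1/\epsilon$. Given $S$, the map $c_S\mapsto x^*$ is odd, and by strong convexity it is $R/\epsilon^2$-Lipschitz. Gaussian concentration gives

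$$\mathbb E_c(e^Tx^*)^8\le C\quad\text{for every unit vector }e.\tag{6}$$

The new row increases the minimum by $\Delta=\min_y\Theta(y)$, where

$$\Theta(y)=H(x^*+y)-H(x^*)+\frac{(\zeta+u^Ty)^2}{2\epsilon}.$$

If $H$ is replaced by its second-order Taylor polynomial, the minimizer and the minimum become

$$y^0=-\frac{\zeta Ju}{\epsilon+u^TJu},\qquad \Delta_0=\frac{\zeta^2}{2(\epsilon+u^TJu)}.$$

The nonquadratic part of $H$ is separable and has bounded third derivatives. Thus $|\Theta(y^0)-\Delta_0|\le C\sum|y^0_k|^3$ and $\|\nabla\Theta(y^0)\|_2^2\le C\sum|y_k^0|^4$. Strong convexity gives $0\le\Theta(y^0)-\Delta\le\|\nabla\Theta(y^0)\|_2^2/(2\epsilon)$. Hence

$$|\Delta-\Delta_0|\le C(|\zeta|^3+\zeta^4)\|Ju\|_\infty.$$

Apply Definition 3.1 to $J\operatorname{diag}(\sigma)J$ and average over random signs $\sigma$. Since $\mathbb E|\sum\sigma_kt_k|\ge\max|t_k|$, we obtain $\mathbb E_u\|Ju\|_\infty^2\le C\kappa$. Also $\mathbb E_u(u^TJu-\operatorname{tr}J/n)^2\le C\kappa$, because this difference is bounded. By (6) and the Cauchy–Schwarz inequality,

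$$\mathbb E\Delta=\mathbb E_u\,u^TBu+O(\sqrt\kappa),\qquad B=\mathbb E_c\frac{x^*x^{*T}}{2(\epsilon+\operatorname{tr}J/n)}.$$

By (6), $\|B\|\le C$. Thus $\mathbb E\Delta=\operatorname{tr}B/n+O(\sqrt\kappa)$, and the main term does not depend on the law of $u$.

Replacing the rows one at a time gives $\mathbb E\Phi(U)-\mathbb E\Phi(U')=o(n)$. Since $0\le\mathbb E_c\Delta\le\mathbb E_c\zeta^2/(2\epsilon)\le C$, both variances are $O(n)$. Therefore $\Phi(U)-\Phi(U')=o_{\mathbb P}(n)$.

*Step 2: removal of the smoothing.* Constants no longer depend on $\epsilon$. Write $\Phi_0=\mathbb E\|c\|_1-D_a(V(U))$. Intersect $V(U)$ with the subspace of Theorem 1. The minimizer $h$ of $\|c+h\|_{S,a}$ on the intersection satisfies $\|h\|_1\le3\|c\|_1$, so $\mathbb E\|h\|_2^2\le C_\theta n$. Inserting $x_k=h_k/w_k$ in $H$ and using Lemma 4, we find

$$\Phi(U)\le\Phi_0+\omega(\theta)n+C_\theta\epsilon n.$$

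Conversely, let $\Pi$ project onto the left singular vectors of $U$ with singular values at least $(1-\sqrt\delta)/2$. Since $H(x^*)\le H(0)$, we have $\mathbb E_c\|Ux^*\|_2^2\le4\epsilon n$. The distance from $x^*$ to $\ker\Pi U$ is at most $C\|Ux^*\|_2$. By Theorem 2, $V(U)$ has codimension $o_{\mathbb P}(n)$ in $V(\Pi U)$. Lemma 4 yields

$$\Phi_0\le\Phi(U)+C\sqrt\epsilon\,n+o_{\mathbb P}(n).$$

Both bounds also hold for $U'$. Let $n\to\infty$, then $\epsilon\to0$, and then $\theta\to0$. □

In the next statement, $w_k$ is regarded as a random variable by choosing $k$ uniformly. We call the weights *dispersed* if $\sup_x\mathrm{Prob}(|\log w_k-x|\le1)\to0$.

**Proposition 7.**

*(a) If $w_k$ converges in law to $W\in(0,\infty)$ and $\delta>\psi_W(\rho)$, then $D_a(V(U))=o_{\mathbb P}(n)$ for some $a>0$.*

*(b) If $w_k$ converges in law to $W\in(0,\infty)$ and $\delta<\psi_W(\rho)$, then $D_0(V(U))\ge\epsilon n$ with high probability for some $\epsilon>0$.*

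*(c) If the weights are dispersed, then $D_0(V(U))\ge(1-\delta-\epsilon)\mathbb E\|c\|_1$ with high probability for every $\epsilon>0$.*

*Proof. Bounded weights.* Assume first that $1/R\le w_k\le R$. By Lemma 6, we may take the row space of $U$ to be uniformly random. Let

$$F=\{v:\ v_k=w_k\operatorname{sgn}c_k\text{ on }S,\ \ |v_k|\le(1-a)w_k\text{ off }S\},$$

and let $\mathcal C_\epsilon$ be the cone generated by the closed $\epsilon\sqrt n$-neighborhood of $F$. Then

$$\operatorname{dist}(g,\mathcal C_\epsilon)=\inf_{t\ge0}\big(\operatorname{dist}(g,tF)-t\epsilon\sqrt n\big)_+.$$

By the law of large numbers, $\operatorname{dist}^2(g,tF)/n\to\mathbb E\chi_a(tW)$. The function $\operatorname{dist}(g,tF)$ is $R\sqrt n$-Lipschitz in $t$ and is at least $t\sqrt{|S|}/R-\|g\|_2$. For small $\epsilon$, only a bounded range of $t$ therefore matters, and

$$\frac1n\mathbb E_g\operatorname{dist}^2(g,\mathcal C_\epsilon)\to\inf_{t\ge0}\Big(\sqrt{\mathbb E\chi_a(tW)}-t\epsilon\Big)_+^2\tag{7}$$

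in probability. The limit is continuous at $\epsilon=0$.

In case (a), choose $t$ and $a>0$ with $\mathbb E\chi_a(tW)<\delta$. By Theorem 3, with high probability the row space contains some $v\in F$. Then every $h\in V(U)$ satisfies

$$\|c+h\|_{S,a}\ge\sum_k\frac{v_k}{w_k}(c_k+h_k)=\|c\|_1.$$

The exceptional event contributes $o(n)$ to the expected deficit, since $\mathbb E\|c\|_1^2\le n^2$.

In case (b), take $a=0$ and $\epsilon>0$ so small that the limit in (7) exceeds $\delta$. With high probability, the row space is at distance at least $\epsilon\sqrt n$ from $F$. Separation gives $x\in\ker U$ with $\|x\|_2=\sqrt n$ and $\max_{v\in F}v^Tx\le-\epsilon n$. Put $h_k=tw_kx_k$ and $T=\{k\in S:|h_k|>|c_k|\}$. Then

$$\|c+h\|_1-\|c\|_1\le-t\epsilon n+2\|h_T\|_1\le-t\epsilon n+2tR\sqrt{n|T|}.$$

Each $k\in T$ has $0<|c_k|\le\sqrt t$ or $|h_k|>\sqrt t$. Thus $|T|\le(\sqrt t+tR^2)n$ with high probability. A small fixed $t$ proves (b).

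*General weights.* Let $I=\{k:1/R\le w_k\le R\}$, where $R$ is large and $R^{\pm1}$ are not atoms of $W$. Then $|I|/n$ tends to some $p_R>\delta$, and $p_R\to1$ as $R\to\infty$. The bounded case applies to $V_I=V(U)\cap\mathbb R^I$. Its criterion compares $\delta$ with $\mathbb E[\chi_a(tW);\,1/R\le W\le R]$.

In case (a), one pair $t,a$ with $\mathbb E\chi_a(tW)<\delta$ works for all large $R$. Lemma 4 gives $D_a(V(U))\le\omega(1-p_R)n+o_{\mathbb P}(n)$, with $\omega(0)=0$. Now let $R\to\infty$.

In case (b), the truncated expectations are continuous and coercive in $t$, and they increase with $R$. Their minima therefore increase to $\psi_W(\rho)$. Choose $R$ so that the minimum exceeds $\delta$, and use $D_0(V(U))\ge D_0(V_I)$.

*Dispersed weights.* Let $0<\epsilon<1-\delta$. Let $I_-$ index the $\lfloor(\delta+\epsilon/4)n\rfloor$ smallest weights and $I_+$ the $\lfloor(1-\delta-\epsilon/2)n\rfloor$ largest. Put $w_-=\max_{I_-}w_k$ and $w_+=\min_{I_+}w_k$. Dispersion implies $w_-/w_+\to0$.

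By Theorem 2, all but $o_{\mathbb P}(n)$ of the $N$ singular values of $U_{I_-}$ exceed a positive constant. Let $\Pi$ project onto the corresponding left singular vectors. Set $x_k=-c_k/w_k$ on $I_+$, and $x_k=0$ outside $I_-\cup I_+$. We can choose $x_{I_-}$ so that $\Pi Ux=0$ and $\|x_{I_-}\|_2\le C\|U_{I_+}x_{I_+}\|_2$.

Since the $c_k$ are independent and centered, $\mathbb E\|U_{I_+}x_{I_+}\|_2^2\le2N/w_+^2$. The vector $h=(w_kx_k)$ thus cancels $c$ on $I_+$, while $\mathbb E\|h_{I_-}\|_1\le Cnw_-/w_+=o(n)$. Hence $D_0(V(\Pi U))\ge\mathbb E\|c_{I_+}\|_1-o_{\mathbb P}(n)$, and Lemma 4 completes the proof. □

## 4. STOCHASTIC COLLOCATION AT GROWING DEGREE

We return to the regime (2), in which $q\to0$. Constants may depend on the lower bound for the density of $\mu$.

### 4.1 Balanced Polynomials

We first show that every admissible measure is the tempered version of another measure. The construction is a polynomial analogue of Tyler's scatter equation [22].

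**Lemma 8.** *If $\mu$ is admissible and $q$ is small enough, there is a probability measure $\nu\ge\mu/2$ whose orthonormal polynomials $p_m$ satisfy*

$$d\mu=K\,d\nu,\qquad K=\sum_{m\ge0}\lambda_mp_m^2,\qquad \|p_m\|_\infty\le C(m+1).\tag{8}$$

*In particular, $K=1+q(p_1^2-1)+O(q^2)$ uniformly on $[-1,1]$.*

*Proof.* For continuous $f$ with $1\le f\le2$, let $\nu_f$ be the probability measure proportional to $\mu/f$. Then $\nu_f\ge\mu/2$. A polynomial $p$ of degree $m$ satisfies $\|p\|_\infty^2\le(m+1)^2\int p^2\,dz/2$. So the orthonormal polynomials $p_m^f$ of $\nu_f$ obey the bound in (8).

For small $q$, the map $f\mapsto\sum_mq^m(p_m^f)^2$ therefore preserves the set $1\le f\le2$. It is continuous in the uniform norm, and its image is equicontinuous by Markov's polynomial inequality. Schauder's theorem gives a fixed point $f$. Since $\int f\,d\nu_f=(1-q)^{-1}$, the measure $\nu=\nu_f$ satisfies (8). □

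For $\mu=\mu_q$ we simply take $\nu$ uniform. In general, define

$$v_m(z)=\frac{\sqrt{\lambda_m}\,p_m(z)}{\sqrt{K(z)}},\qquad \Psi_k(z)=\prod_iv_{k_i}(z_i).$$

The sequence $v(z)$ is a unit vector, and $\mathbb E_\mu vv^T=\operatorname{diag}(\lambda_m)$.

Let $\xi_1,\dots,\xi_d$ be independent with $\mathrm{Prob}(\xi_i=m)=\lambda_m$. Their mean is $P/d$. By Stirling's formula,

$$Z:=\mathrm{Prob}\Big(\sum_i\xi_i=P\Big)=\binom{d+P}{P}q^P(1-q)^{d+1}\ge\frac1{C\sqrt P}.\tag{9}$$

For $z\sim\mu^{\otimes d}$, put $u=Z^{-1/2}(\Psi_k(z))_{k\in\Lambda_P}$ and $n=|\Lambda_P|$. The product $\prod_i\lambda_{k_i}$ is constant on $\Lambda_P$, so $\mathbb Euu^T$ is $1/n$ times the identity. The following estimate is the key to the whole range $P=o(d)$.

**Lemma 9.** $\kappa(u)\le Cq^{1/4}$.

*Proof. Step 1: the full product.* We claim that, for any number of coordinates and any finitely supported matrix $B$,

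$$\operatorname{Var}(\Psi^TB\Psi)\le C\sqrt q\,\|B\|^2.\tag{10}$$

The argument follows the tensorization of maximal correlation [23]. Let $\mathcal H$ be the Hilbert space of arrays with squared norm $\sum_{j,m}\sqrt{\lambda_j\lambda_m}B_{jm}^2$. Define $\Gamma:\mathcal H\to L^2(\mu)$ by $\Gamma B=v^TBv$. The identity array $\mathrm{Id}$ has norm one, $\Gamma\,\mathrm{Id}=1$, and $\mathbb E\Gamma B=\langle B,\mathrm{Id}\rangle_{\mathcal H}$. By the triangle and Cauchy–Schwarz inequalities,

$$\operatorname{Var}(\Gamma B)\le\|B\|_{\mathcal H}^2\sum_{j,m}\sqrt{\lambda_j\lambda_m}\operatorname{Var}\Big(\frac{p_jp_m}{K}\Big)\le C\sqrt q\,\|B\|_{\mathcal H}^2.$$

Here the term $j=m=0$ is $O(q^2)$, and the remaining terms sum to $O(\sqrt q)$ by (8).

Thus $\Gamma$ is the orthogonal sum of an isometry onto the constants and an operator of squared norm at most $C\sqrt q\le1$. Every tensor power of $\Gamma$ has the same property. With $\lambda_k=\prod_i\lambda_{k_i}$, the squared tensor norm of $B$ is at most

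$$\sum_{k,k'}\tfrac12(\lambda_k+\lambda_{k'})B_{kk'}^2\le\|B\|^2.$$

This proves (10).

*Step 2: restriction to degree $P$.* Split the coordinates into two nearly equal halves, so that $z=(z',z'')$ and $\Psi=\Psi'\otimes\Psi''$. For fixed $z''$, we have $u=T\Psi'$ for a finitely supported matrix $T$ whose columns have disjoint supports. Hence

$$\|T\|^2\le\frac{Q(z'')}{Z},\qquad Q(z'')=\max_j\sum_{|k''|=j}\Psi''_{k''}(z'')^2.$$

The number $Q$ is the largest atom of a sum of independent integers with laws $(v_m(z_i)^2)_m$. Their characteristic functions have modulus at most $1-v_0(z_i)^2v_1(z_i)^2(1-\cos\theta)$. Since $v_0^2\ge1/2$ and $\mathbb Ev_1^2=\lambda_1$, Fourier inversion and (9) give

$$\mathbb EQ\le\int_{-\pi}^{\pi}(1-q\theta^2/C)^{\lfloor d/2\rfloor}\,d\theta\le\frac C{\sqrt P}\le CZ.\tag{11}$$

Let $X=u^TBu$ with $\|B\|\le1$. Applying (10) to $T^TBT$ and averaging over $z''$, we obtain $\mathbb E|X-\mathbb E_{z'}X|\le Cq^{1/4}$. The same bound holds with the halves exchanged. Finally,

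$$\mathbb E|X-\mathbb EX|\le\mathbb E|X-\mathbb E_{z'}X|+\mathbb E|X-\mathbb E_{z''}X|,$$

and $\mathbb EX=\operatorname{tr}B/n$. □

### 4.2 The Induced Weights

Let $\gamma_m^\nu$ and $\gamma_m$ be the positive leading coefficients of $p_m$ and $l_m$. Set

$$\beta_m=\log(\gamma_m^\nu/\gamma_m),\qquad b_m=\beta_m-m\beta_1,\qquad Y(k)=\sum_ib_{k_i}.\tag{12}$$

Then $b_0=b_1=0$. Recall that $1/\gamma_m^\nu$ is the least $L^2(\nu)$-norm of a monic polynomial of degree $m$. The lower bound on the density gives $\gamma_m^\nu\le C\gamma_m$. The monic Chebyshev polynomial gives $\gamma_m^\nu\ge2^{m-1}$, while $\gamma_m=\sqrt{2m+1}\binom{2m}m2^{-m}\le2^m$. Hence $|\beta_m|\le C$ and $|b_m-b_{m-1}|\le C$.

From now on, $Y$ denotes $Y(k)$ with $k$ uniform on $\Lambda_P$.

**Proposition 10.** *If $e^{Y-y_d}$ converges in law to $W\in(0,\infty)$ for some constants $y_d$, then (1) has threshold $\psi_W(\rho)$. If the weights $e^Y$ are dispersed, then (1) collapses.*

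*Proof.* For $k\in\Lambda_P$, put $w_k=e^{P\beta_1+Y(k)}$. Comparing leading terms gives

$$L_k=w_k^{-1}\prod_ip_{k_i}(z_i)+r_k,\qquad \deg r_k<P.$$

The vectors $h$ supported on $\Lambda_P$ with $\sum h_kr_k=0$ form a subspace of codimension at most $2qM$ in $\mathbb R^\Lambda$. Let $U$ have rows $u(z^{(j)})$. Each row is a positive multiple of $(\prod_ip_{k_i}(z_i^{(j)}))_{k\in\Lambda_P}$. On this subspace, therefore, $Ah=0$ if and only if $h\in V(U)$. Lemma 4 gives

$$|D_a(\ker A)-D_a(V(U))|\le\omega(2q)M=o(M).$$

Multiplying all weights by one constant does not change $V(U)$. Now apply Lemma 9, Proposition 7, and Lemma 5, noting that $n/M\to1$ and $\|c\|_1/M\to\rho\sqrt{2/\pi}$ in probability. □

It remains to find the law of $Y$. We use the classical Fourier method for conditioned sums [24].

**Lemma 11.** *Let $\Omega=d\sum_mq^m\min(1,b_m^2)$.*

*(a) If $\Omega\to\infty$, the weights $e^Y$ are dispersed.*

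*(b) If $\Omega$ is bounded, $Y-y_d$ is tight for some constants $y_d$.*

*(c) If $dq^2\to\tau<\infty$ and $b_2\to b$, then $Y$ converges in law to $bX_\tau$, where $X_\tau$ is Poisson with mean $\tau$.*

*(d) If $dq^4\to\eta<\infty$, $|b_m|\le Cmq$, and $b_2/q\to b$, then $Y-y_d$ converges in law to $b\sqrt\eta\,G$ for some constants $y_d$.*

*Proof.* The uniform index $k$ has the law of $\xi$ conditioned on $\sum\xi_i=P$. With $\varphi(\theta,t)=\mathbb E\exp(i\theta\xi_1+itb_{\xi_1})$,

$$\mathbb Ee^{itY}=\frac1{2\pi Z}\int_{-\pi}^\pi e^{-iP\theta}\varphi(\theta,t)^d\,d\theta.\tag{13}$$

Expand $1-|\varphi|^2$ and keep the pairs of values $(0,m)$ and $(m,0)$. This gives

$$|\varphi(\theta,t)|^d\le e^{-P\theta^2/C}\prod_{m\ge2}\exp\Big(-\frac{dq^m}{C}\big(1-\cos(m\theta+tb_m)\big)\Big).\tag{14}$$

(a) For every $b\ne0$ and every phase $\phi$, a change of variable gives

$$\int_{-1}^1\exp\Big(-\frac{\Omega(1-\cos(\phi+tb))}{C\min(1,b^2)}\Big)dt\le\frac{C'}{\sqrt\Omega}.$$

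Apply Hölder's inequality to the factors of (14) with $b_m\ne0$, using the reciprocal exponents $dq^m\min(1,b_m^2)/\Omega$. With (9) and (13), this yields $\int_{-1}^1|\mathbb Ee^{itY}|dt\le C/\sqrt\Omega$. By Esseen's inequality [25], $\sup_x\mathrm{Prob}(|Y-x|\le1)$ is at most a constant times this integral.

(b) By (11), the sum of either half of the $\xi_i$ has atoms at most $CZ$. So the law of either half of $k$ has density at most $C$ relative to the unconditioned law. It thus suffices to prove tightness of the centered, unconditioned half-sums.

Choose a constant $C_1\ge1$ such that $|b_m|>C_1$ implies $|b_{m-1}|\ge1$. The probability that some $|b_{\xi_i}|$ exceeds $C_1$ is at most $q\Omega\to0$. After truncation at $C_1$, each half-sum has variance at most $C_1^2\Omega$. This proves (b).

The same comparison settles two degenerate cases. If $\tau=0$ in (c), then with high probability no $\xi_i$ exceeds one. If $\eta=0$ in (d), then $d\operatorname{Var}b_{\xi_1}\to0$. In the remaining cases $P\to\infty$, and we substitute $\theta=x/\sqrt P$ in (13).

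(c) Lyapunov's theorem gives $e^{-iP\theta}\varphi(\theta,0)^d\to e^{-x^2/2}$. Also,

$$\varphi(\theta,t)-\varphi(\theta,0)=q^2(e^{itb}-1)+o(q^2).$$

The integrand in (13) therefore tends to $e^{-x^2/2}\exp(\tau(e^{itb}-1))$.

(d) Take $y_d=d\,\mathbb Eb_{\xi_1}$, and consider the unconditioned pair

$$\Big(P^{-1/2}\big(\textstyle\sum_i\xi_i-P\big),\ \sum_ib_{\xi_i}-y_d\Big).$$

Its variances tend to $1$ and $b^2\eta$. Its covariance is $O(dq^3/\sqrt P)=O(\sqrt q)$. The sums of third absolute moments are $O(P^{-1/2})$ and $O(dq^5)$, and both vanish. By Lyapunov's theorem, the integrand multiplied by $e^{-ity_d}$ tends to $e^{-x^2/2}e^{-b^2\eta t^2/2}$.

In both cases, (14) supplies the majorant $e^{-x^2/C}$. Apply dominated convergence and divide by the same identity at $t=0$. □

### 4.3 Main Result: The Tempered Measure

**Theorem 12** (Optimal product sampling). *Assume (2).*

*(a) With the tempered measure $\mu_q$, $q=P/(d+P)$, problem (1) has threshold $\psi(\rho)$.*

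*(b) If $\delta<\psi(\rho)$, then (1) does not succeed for any admissible choice of $\mu$, even along a subsequence.*

*Proof.* For $\mu_q$ the measure $\nu$ is uniform. Thus $Y=0$, and Proposition 10 gives (a).

For (b), every subsequence has a further subsequence on which $\Omega$ either tends to infinity or is bounded. In the first case, (1) collapses by Lemma 11(a) and Proposition 10. In the second case, Lemma 11(b) lets us assume that $e^{Y-y_d}$ converges in law to some $W\in(0,\infty)$. Since $\psi_W(\rho)\ge\psi(\rho)>\delta$, the method fails. □

At the degrees in part (a), the factor $3^P$ in the sufficient condition of [4] may be as large as $\exp(d/\log d)$. Nevertheless, tempered nodes achieve vanishing relative error with asymptotically the same number of samples as Gaussian measurements of the coefficient vector.

### 4.4 Main Result: Chebyshev and Uniform Sampling

For a fixed admissible measure $\mu$, let $\gamma_m^\mu$ be the leading coefficients of its orthonormal polynomials, and put

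$$r(\mu)=\frac2{\sqrt5}\,\frac{\gamma_2^\mu}{(\gamma_1^\mu)^2}.$$

This number depends only on the first four moments of $\mu$. It equals $1$ for the uniform measure. For the Chebyshev measure, $\gamma_1^\mu=\sqrt2$ and $\gamma_2^\mu=2\sqrt2$, so $r=\sqrt{8/5}$.

**Theorem 13** (The critical degree $d^{1/2}$). *Assume (2). Let $\mu$ be a fixed admissible measure, and suppose that $P^2/d\to\tau\in[0,\infty]$.*

*(a) If $\tau<\infty$, problem (1) has threshold $\psi_W(\rho)$ with $W=r(\mu)^{X_\tau}$, where $X_\tau$ is Poisson with mean $\tau$.*

*(b) If $\tau=\infty$ and $r(\mu)\ne1$, problem (1) collapses.*

*In particular, Chebyshev sampling has threshold $\psi(\rho)$ for $\tau=0$, has a threshold strictly between $\psi(\rho)$ and $1$ for $0<\tau<\infty$, and collapses for $\tau=\infty$.*

*Proof.* By Lemma 8, $K\to1$ uniformly, so the moments of $\nu$ tend to those of $\mu$. Since $\gamma_2/\gamma_1^2=\sqrt5/2$, we obtain $b_2\to\log r(\mu)$. Also $dq^2\to\tau$. Part (a) follows from Lemma 11(c) and Proposition 10.

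In part (b), $\Omega\ge dq^2\min(1,b_2^2)\to\infty$, so Lemma 11(a) applies. The strict inequalities follow from (5). □

For uniform sampling the limit of $b_2$ is zero. The balancing in Lemma 8 nevertheless leaves a term of order $q$, which determines the second critical degree.

**Theorem 14** (The critical degree $d^{3/4}$). *Assume (2). Let $\mu$ be uniform, and suppose that $P^4/d^3\to\eta\in[0,\infty]$. If $\eta<\infty$, problem (1) has threshold $\psi_W(\rho)$ with*

$$W=\exp\Big(\frac{18}{35}\sqrt\eta\;G\Big).$$

*This threshold equals $\psi(\rho)$ for $\eta=0$ and lies strictly between $\psi(\rho)$ and $1$ for $\eta>0$. If $\eta=\infty$, problem (1) collapses.*

*Proof.* Lemma 8 gives $K=1+O(q)$, hence $p_1=\sqrt3z+O(q)$ and

$$d\nu=\big(1-q(3z^2-1)+O(q^2)\big)\frac{dz}2.$$

By the extremal property of leading coefficients,

$$e^{-2\beta_m}=\min_{\deg f<m}\int(l_m+f)^2\,d\nu.$$

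For such $f$, orthogonality under $dz/2$ gives $|\int l_mf\,d\nu|\le Cq\|f\|_{L^2(\nu)}$. The minimum is therefore $\int l_m^2\,d\nu+O(q^2)$. Uniformly in $m$,

$$\beta_m=\frac q2\int(3z^2-1)\,l_m^2\,\frac{dz}2+O(q^2).$$

In particular, $|b_m|\le Cmq$. Since $\int z^2l_1^2\,dz/2=3/5$ and $\int z^2l_2^2\,dz/2=11/21$,

$$b_2=\beta_2-2\beta_1=\frac27q-\frac45q+O(q^2)=-\frac{18}{35}q+O(q^2).$$

Now $dq^4\to\eta$. For finite $\eta$, apply Lemma 11(d) and the symmetry of $G$. For $\eta=\infty$, we have $\Omega\ge dq^2b_2^2\to\infty$, so Lemma 11(a) applies. Proposition 10 and (5) complete the proof. □

As an example, let $\rho=0.01$ and $\delta=0.1$. Taking $t=2$ in (4) gives $\psi(0.01)<0.07$.

- For $P\sim d^{2/5}$, all three measures succeed.
- For $P\sim d^{3/5}$, the uniform and tempered measures succeed, while the Chebyshev measure leaves a relative error of at least $0.9-o(1)$.
- For $P\sim d^{4/5}$, the uniform measure leaves such an error too, and only the tempered measure succeeds.

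These theorems confirm the preference of [4] for uniform sampling in an intermediate range of degrees, but for a different reason. Comparing $3^P$ with $2^d$ suggests that Chebyshev sampling is worst when $P$ is fixed and $d$ is large. For the targets considered here, the two measures have the same threshold in that case. They separate only when $P^2/d$ is bounded away from zero.

## 5. SUMMARY

We have determined sharp thresholds for $\ell_1$ collocation with Legendre polynomials of total degree $P=o(d)$, for random targets of proportional sparsity. The sampling measure acts through column weights given by leading coefficients of orthogonal polynomials. These weights destroy recovery beyond degree $d^{1/2}$ for Chebyshev sampling and beyond degree $d^{3/4}$ for uniform sampling. The tempered measure makes them constant and is optimal among admissible product measures.

The failure statements also exclude exact recovery. The success statements give vanishing relative $\ell_1$-error, and we have not proved that the error is exactly zero. All results are asymptotic in $d$. Sharp thresholds for sparsity $o(M)$ and for degrees comparable to $d$ are not covered.
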